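\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof That Bootstrapping\\ Approximates Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrapping is a popular substitute for Thompson sampling in bandit problems. For Bernoulli rewards, Elmachtoub, McNellis, Oh, and Petrik showed that the action probabilities of the two algorithms differ by $O(\sum_a n_a^{-1/2})$, where $n_a$ is the number of observations of action $a$. Their proof relies on the Berry--Esseen theorem, Stirling's formula, and a comparison of two different normal approximations. We give a short, self-contained proof that needs none of these. On a common scale, the beta density and the binomial mass function are exactly equal at their mean, and one elementary inequality compares them away from it. The proof covers every sample size and every tie-breaking rule, and it yields an explicit constant.
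\end{abstract}

\section{INTRODUCTION}

Systems that learn from their own recommendations must sometimes try actions whose value is still uncertain. Thompson sampling does so by acting on a random draw from a posterior distribution. When the reward model has no convenient posterior, as is the case for decision trees, one can instead act on a model fit to a resampled copy of the data. The TreeBootstrap algorithm of \citet{elmachtoub} is built on this idea.

In this paper, we revisit the theorem with which those authors support their algorithm. It concerns the context-free problem with binary rewards, in which Thompson sampling scores each action with a beta random variable and bootstrapping scores it with a rescaled binomial. Given the same data, the two algorithms select any action with probabilities that differ by $O(\sum_a n_a^{-1/2})$, with a constant depending on the observed success rates. Most of the effort in the original proof goes into the following steps.

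\begin{enumerate}
\item \textit{Passing through the normal distribution.} The beta variable is written in terms of two gamma variables. The Berry--Esseen theorem is applied to each of them and to the binomial.

\item \textit{Reconciling two approximations.} The resulting approximations of the beta and binomial distribution functions are different. Their largest gap is bounded by studying the solution of a transcendental first-order condition.

\item \textit{Handling ties and combining actions.} Ties among bootstrap scores receive a separate lemma, based on Stirling's formula. The errors of the individual actions are then collected by expanding a product.
\end{enumerate}

We avoid the first two steps by comparing the beta and binomial distributions with each other directly. Their normalizing constants cancel exactly, and the remaining comparison uses only monotonicity and the inequality $1-x\le e^{-x}$. We replace the third step by exchanging the scores one action at a time, so that ties need no separate estimate. No limit theorem is used, and every estimate is proved in full.

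\section{LITERATURE REVIEW}

Related work falls into two groups: (i) analyses of bootstrapping as an exploration algorithm and (ii) approximations of the beta and binomial distributions. In the first group, \citet{eckles}, \citet{osband}, and \citet{tang} propose bootstrap versions of Thompson sampling. The result we reprove is Theorem 1 of \citet{elmachtoub}, and we keep their plan of reducing it to a comparison of one beta variable with one binomial variable. To our knowledge, theirs is the only previous proof. Later papers address different questions. \citet{vaswani} show that ordinary bootstrapping can incur nearly linear regret, so closeness in a single time step should not be read as a regret guarantee. \citet{kveton} prove regret bounds for a modified bootstrap, and \citet{fan} relate bootstrapping to Gaussian Thompson sampling in a diffusion limit.

In the second group, \citet{ouimet21,ouimet22} gives local normal approximations for the multinomial and Dirichlet distributions and integrates them to obtain total variation bounds. Our argument also integrates a pointwise estimate, but it has no Gaussian intermediary and no asymptotic expansion. The closest work in method is that of \citet{dumbgen}, who derive approximation errors from one-sided bounds on density ratios, for pairs such as binomial and Poisson, or beta and gamma. Their bounds are uniform over the support. By contrast, we compare a mass function with a density, let the bound deteriorate away from the mean, and then average it.

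Finally, several of our tools are classical. Multiplying successive binomial ratios outward from the mode is the usual first step toward the de Moivre--Laplace theorem \citep[Chapter VII]{feller}. The formula for the mean absolute deviation of the binomial is de Moivre's; see \citet{diaconis} for its history and its analogues for other classical families. Exchanging independent variables one at a time goes back to \citet{lindeberg}. Our contribution is the pointwise inequality of Lemma~\ref{lem:point} and the short proof that it permits.

\section{PROBLEM FORMULATION}

Fix a time step $t$ of a bandit problem with $K$ actions and binary rewards. Action $a$ has been chosen $n_a$ times, and a fraction $p_a$ of these trials were successes. As in \citet{elmachtoub}, every action has had at least one success and one failure, so $n_ap_a$ and $n_a(1-p_a)$ are positive integers. All probabilities are conditional on these data.

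Each algorithm draws independent scores for the $K$ actions and selects an action with the highest score. The scores of Thompson sampling and of bootstrapping are, respectively,
\[
p_a^{TS}\sim \mathrm{Beta}\big(n_ap_a,\;n_a(1-p_a)\big),
\qquad
p_a^{B}\sim \frac{1}{n_a}\,\mathrm{Binomial}(n_a,p_a).
\]
We write $a_t^{TS}$ and $a_t^{B}$ for the selected actions. Ties may be broken by any rule, deterministic or random. Our objective is to compare the distributions of $a_t^{TS}$ and $a_t^{B}$.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{THE TWO SCORES ON A COMMON SCALE}

Consider a single action with $\alpha\ge1$ successes and $\beta\ge1$ failures. Let $n=\alpha+\beta$, $p=\alpha/n$, $q=\beta/n$, and $\sigma^2=npq$, so that
\begin{equation}\label{eq:sigma}
\frac1{\sigma^2}=\frac1\alpha+\frac1\beta\,.
\end{equation}
Let $X\sim\mathrm{Beta}(\alpha,\beta)$ and $Y\sim\mathrm{Binomial}(n,p)$. The density of $nX$ on $(0,n)$ and the mass function of $Y$ on $\{0,\dots,n\}$ are
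\[
f(s)=\frac{n!}{n^n}\cdot\frac{s^{\alpha-1}}{(\alpha-1)!}\cdot\frac{(n-s)^{\beta-1}}{(\beta-1)!}\,,
\qquad
b(k)=\frac{n!}{n^n}\cdot\frac{\alpha^{k}}{k!}\cdot\frac{\beta^{n-k}}{(n-k)!}\,.
\]
Setting $s=k=\alpha$ gives
\begin{equation}\label{eq:match}
f(\alpha)=b(\alpha).
\end{equation}

\subsection{STANDARD BINOMIAL BOUNDS}

We use three familiar estimates:
\begin{equation}\label{eq:facts}
E|Y-\alpha|\le\sigma,\qquad E|Y-\alpha|^3\le3\sigma^3,\qquad \max_k b(k)\le\frac1{2\sigma}\,.
\end{equation}
To verify them, note that $Y-\alpha$ is a sum of independent centered variables bounded by $1$ in absolute value, and that $\sigma^2\ge1/2$ by \eqref{eq:sigma}. Thus $E(Y-\alpha)^4\le3\sigma^4+\sigma^2\le5\sigma^4$, and the first two estimates follow from the Cauchy--Schwarz inequality. For the third, the ratio
\begin{equation}\label{eq:ratio}
\frac{b(k)}{b(k-1)}=\frac{\alpha}{k}\cdot\frac{n-k+1}{\beta}
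\end{equation}
shows that $b$ is largest at $\alpha$, and that $(k-\alpha)b(k)=qk\,b(k)-q(k+1)\,b(k+1)$, where $b(n+1)=0$. Summing over $k\ge\alpha$ gives de Moivre's formula $\frac12E|Y-\alpha|=\sigma^2b(\alpha)$, so $b(\alpha)\le1/(2\sigma)$.

\section{THE DIRECT COMPARISON}

\subsection{WORKING OUTWARD FROM THE MEAN}

We first describe the intuition. By \eqref{eq:match}, the functions $f$ and $b$ start from the same height at the mean $\alpha$. In the $j$th unit step away from the mean, both logarithms fall by about $j/\sigma^2$, and the two decrements differ by a term of order $1/\sigma^2+j^2/\sigma^4$. After $d$ steps, the relative error is therefore of order $d/\sigma^2+d^3/\sigma^4$. A typical value of $d$ is $\sigma$, which makes this error of order $1/\sigma$.

Since both distributions have total mass one, it is enough to bound $f$ from below in terms of $b$. A lower bound of this form is automatically true far from the mean, where it becomes negative. Consequently, we need no truncation and no tail estimates.

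\subsection{BOUNDING THE DIFFERENCE IN ACTION PROBABILITIES}

Theorem~\ref{thm:main} states the resulting guarantee.

\begin{theorem}\label{thm:main}
For every tie-breaking rule and every set of actions $G\subseteq\{1,\dots,K\}$,
\[
\big|P(a_t^{TS}\in G)-P(a_t^{B}\in G)\big|\le\sum_{j=1}^K\frac{3}{\sqrt{n_jp_j(1-p_j)}}\,.
\]
In particular, for every action $a$,
\[
\big|P(a_t^{TS}=a)-P(a_t^{B}=a)\big|\le C(p_1,\dots,p_K)\sum_{j=1}^K\frac1{\sqrt{n_j}}\,,
\]
where $C(p_1,\dots,p_K)=\max_j 3/\sqrt{p_j(1-p_j)}$.
\end{theorem}

The second inequality is Theorem 1 of \citet{elmachtoub}, under the same hypotheses and with an explicit constant that does not depend on $a$. The proof appears in the Supplementary Materials below and uses only Section~\ref{sec:prelim}.

The order of the bound cannot be improved in general. Suppose that $K=2$, that both actions have the same data $(n,p)$, and that ties go to action $1$. By symmetry, $P(a_t^B=1)-P(a_t^{TS}=1)=\frac12\sum_kb(k)^2$. Chebyshev's inequality places mass at least $3/4$ on at most $4\sigma+1\le6\sigma$ integers. By Cauchy--Schwarz, the difference is then at least $3/(64\sigma)$, while the theorem bounds it by $6/\sigma$.

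\section{CONCLUSION}

We have given an elementary proof of the theorem of \citet{elmachtoub} relating bootstrapping to Thompson sampling. The beta density and the binomial mass function agree at their common mean, so they can be compared without approximating either one. A one-sided comparison for each action then bounds the total variation distance between the two selected actions, however ties are resolved.

\clearpage
\appendix
\begin{center}
{\LARGE Supplementary Materials}
\end{center}

\section{Proof of Theorem 1}

We state two lemmas about a single action, in the notation of Section~\ref{sec:prelim}, and prove them in Section~\ref{sec:lemmas}. The first is the pointwise comparison.

\begin{lemma}\label{lem:point}
Let $k\in\{0,\dots,n\}$ with $d=|k-\alpha|\ge1$. For every $s$ strictly between $\alpha$ and $k$,
\[
f(s)\ge\left(1-\frac{d}{\sigma^2}-\frac{d^3}{3\sigma^4}\right)b(k).
\]
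\end{lemma}

The second is its integrated form. It plays the role of Lemma 1 of \citet{elmachtoub}.

\begin{lemma}\label{lem:interval}
For every interval $I\subseteq\mathbb R$, bounded or not, $P(Y\in I)\le P(nX\in I)+3/\sigma$.
\end{lemma}

We now derive the theorem. We may assume that $G$ and its complement are nonempty, and that all $2K$ scores are independent. Define
\[
A=\Big\{x\in\mathbb R^K:\ \max_{a\in G}x_a\ge\max_{a\notin G}x_a\Big\},
\qquad
Z_j=\big(p_1^{TS},\dots,p_j^{TS},\,p_{j+1}^{B},\dots,p_K^{B}\big)
\]
for $j=0,\dots,K$. The vectors $Z_{j-1}$ and $Z_j$ differ only in coordinate $j$. Once the other coordinates are fixed, the values of coordinate $j$ that place the vector in $A$ form an interval, possibly empty. Conditioning on the other coordinates and applying Lemma~\ref{lem:interval} to this interval, scaled by $n_j$, gives
\[
P(Z_{j-1}\in A)\le P(Z_j\in A)+\frac{3}{\sqrt{n_jp_j(1-p_j)}}\,.
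\]
Under any tie-breaking rule, $P(a_t^B\in G)\le P(Z_0\in A)$. The beta scores are almost surely distinct, so $P(Z_K\in A)=P(a_t^{TS}\in G)$. Summing over $j$, we obtain
\[
P(a_t^B\in G)-P(a_t^{TS}\in G)\le\sum_{j=1}^K\frac{3}{\sqrt{n_jp_j(1-p_j)}}\,.
\]
Replacing $G$ by its complement reverses the sign of the left side, which proves the first claim. The second follows by taking $G=\{a\}$. \qed

\section{Proof of Auxiliary Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
The claim is unchanged when $(\alpha,\beta,k,s)$ is replaced by $(\beta,\alpha,n-k,n-s)$, so we may take $k=\alpha+d$. If $d=\beta$, the right side is negative by \eqref{eq:sigma}. Assume therefore that $d<\beta$.

For $0\le u\le d$, let
\[
\lambda(u)=-\frac{f'(\alpha+u)}{f(\alpha+u)}
=\frac{\beta-1}{\beta-u}-\frac{\alpha-1}{\alpha+u}
=\frac{u+1}{\alpha+u}+\frac{u-1}{\beta-u}\,.
\]
The last two expressions show, respectively, that $\lambda$ is nondecreasing and that it is positive for $u\ge1$. Since $0<s-\alpha<d$, it follows that
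\[
\ln\frac{f(\alpha)}{f(s)}=\int_0^{s-\alpha}\lambda(u)\,du
\le\sum_{j=1}^d\lambda(j)
=\sum_{j=1}^d\left(\frac{j+1}{\alpha+j}+\frac{j-1}{\beta-j}\right).
\]
For the binomial, \eqref{eq:ratio} and $1-x\le e^{-x}$ give
\[
\ln\frac{b(\alpha)}{b(k)}
=-\sum_{j=1}^d\ln\left[\Big(1-\frac{j}{\alpha+j}\Big)\Big(1-\frac{j-1}{\beta}\Big)\right]
\ge\sum_{j=1}^d\left(\frac{j}{\alpha+j}+\frac{j-1}{\beta}\right).
\]
We subtract, using $f(\alpha)=b(\alpha)$ and $\sum_{j=1}^dj(j-1)=(d^3-d)/3$:
\[
\ln\frac{b(k)}{f(s)}
\le\sum_{j=1}^d\left(\frac1{\alpha+j}+\frac{j(j-1)}{\beta(\beta-j)}\right)
\le\frac d\alpha+\frac{d^3}{3\beta(\beta-d)}=:w.
\]
Finally, multiplying by $1-d/\beta\in(0,1)$ clears the denominator $\beta-d$:
\[
\frac{f(s)}{b(k)}\ge\Big(1-\frac d\beta\Big)e^{-w}
\ge\Big(1-\frac d\beta\Big)(1-w)
\ge1-\frac d\beta-\frac d\alpha-\frac{d^3}{3\beta^2}\,.
\]
The lemma follows from \eqref{eq:sigma}, which also gives $\beta\ge\sigma^2$.
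\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
We may assume that $S=I\cap\{0,\dots,n\}$ is nonempty. Let $m$ be the element of $S$ closest to $\alpha$. To every other $k\in S$, assign the unit interval $(k-1,k)$ if $k>\alpha$, and $(k,k+1)$ if $k<\alpha$. These unit intervals are disjoint. Each lies between $m$ and $k$, and hence inside $I$. Integrating Lemma~\ref{lem:point} over them gives
\begin{align*}
P(nX\in I)&\ge\sum_{k\in S\setminus\{m\}}\left(1-\frac{|k-\alpha|}{\sigma^2}-\frac{|k-\alpha|^3}{3\sigma^4}\right)b(k)\\
&\ge P(Y\in I)-b(m)-\frac{E|Y-\alpha|}{\sigma^2}-\frac{E|Y-\alpha|^3}{3\sigma^4}\,.
\end{align*}
By \eqref{eq:facts}, each of the three subtracted terms is at most $1/\sigma$.
\end{proof}

\end{document}
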